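\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\renewenvironment{proof}{\textit{Proof:}}{\hfill $\blacksquare$}

\title{\LARGE\bf A Short Proof of the Escape-Time Communication Rule for Linear-Quadratic Pursuit-Evasion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study a time-invariant linear-quadratic pursuit-evasion game on a finite horizon. The evader observes the state at all times, while the pursuer receives it at finitely many instants fixed in advance. We assume that the Riccati equation of the full-information game is solvable on the whole horizon. Maity stated that a communication schedule either preserves the full-information payoff or lets the evader make the payoff arbitrarily large, and that the successive escape times of a Riccati equation form a payoff-preserving schedule with the fewest communications. We give a short, self-contained proof of both statements. A trace inequality yields an explicit unbounded family of deviations for the evader, and minimality follows by counting disjoint intervals. The proof uses no Hamiltonian system, no Riccati comparison and no controllability assumption. We also correct one boundary case of the original criterion: an escape exactly at a communication instant is harmless.
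\end{abstract}

\section{Introduction}

Linear-quadratic games are among the few models of pursuit and evasion \cite{isaacs} whose equilibria are explicit \cite{ho}. The equilibrium strategies are state feedbacks, so both players must observe the state continuously in order to use them. When observations are costly, it is natural to ask how many of them the pursuer really needs.

In this paper we return to the answer given by Maity \cite{maity} for the time-invariant, finite-horizon game in which a remote sensor reports the state to the pursuer at prescribed instants. The answer has two parts. First, a gap between two reports is worth either nothing or an unbounded amount to the evader, depending on the escape time of a Riccati equation \cite[Theorem~1]{maity}. Second, placing the reports at successive escape times, backwards from the final time, minimizes their number \cite[Theorem~2]{maity}. In \cite{maity}, the construction needed for the unbounded case is omitted, and the second part is an induction resting on a comparison of Riccati solutions that is left to the reader. Our objective is a proof of both parts that is complete and elementary.

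Conditions of this kind on each sampling interval go back to sampled-data $H_\infty$ control \cite{basar, basarbernhard}. Mirkin \cite{mirkin} treated irregular sampling on an infinite horizon by lifting and the Youla parametrization. Antunes and Hespanha \cite{antunes} treated periodic schedules in discrete time, with a disturbance that acts directly on every state coordinate. A stochastic infinite-horizon game in which the maximizer's strategy is held fixed was studied in \cite{aggarwal}.

The difficult step is to show that an escape inside a gap makes the payoff unbounded. The strict bounded real lemma (see, e.g., \cite{seiler}) does not give this by itself: it shows that a certain $L^2$ gain is at least one, whereas the gain must exceed one. The classical tool is Jacobi's conjugate point argument \cite{reid, kratz}; see \cite{hilscher} for versions without controllability. There one represents the Riccati solution through a Hamiltonian system, extracts an extremal that vanishes at the escape time, extends it by zero, and perturbs it at the resulting corner. A normality argument is then needed to show that the perturbation gains something.

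We replace that chain by one scalar inequality. The trace of the Riccati equation shows that its solution can escape only by blowing up along one of the evader's input directions. The evader can steer the pursuer's estimation error to that vector at bounded cost, and then collect an arbitrarily large reward. The same deviation works against every pursuer strategy. It therefore forces one report into each of a family of disjoint intervals, which removes both the comparison and the induction.

The model, the pursuer's predictor, the completions of squares and the change of variable in Section~\ref{sec:optimal} are taken from \cite{maity} and are rederived here. Comparing the cost of reaching a state with the reward available from it is an idea of Willems \cite{willems}, and a push followed by worst-case feedback also appears in the proof of \cite[Theorem~3]{antunes}. Disjoint intervals are the usual certificate for a greedy interval algorithm. Our contribution is the trace argument that makes the steering possible without controllability, and the short proof that results.

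Section~\ref{sec:formulation} defines the game and Section~\ref{sec:closed} recalls its closed-loop equilibrium. Section~\ref{sec:game} proves the two theorems and illustrates the boundary case. Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation} \label{sec:formulation}

The state $x(t)\in\R^{n_x}$ obeys
\begin{align} \label{eq:dyn}
 \dot x = Ax + Bu_p + Cu_e, \qquad x(t_0)=x_0,
\end{align}
where $u_p(t)\in\R^{n_p}$ and $u_e(t)\in\R^{n_e}$. The pursuer chooses $u_p$ to minimize, and the evader chooses $u_e$ to maximize,
\begin{align*}
 \bar J = \int_{t_0}^{t_f}\!\big(\|x\|_Q^2+\|u_p\|_{R_p}^2-\|u_e\|_{R_e}^2\big)\dd t+\|x(t_f)\|_{Q_f}^2 .
\end{align*}
Here $\|x\|_Q^2=x\T Qx$. All matrices are constant, with $R_p,R_e\succ0$ and $Q,Q_f\succeq0$.

A \textit{schedule} with $N\ge0$ communications is a deterministic sequence $t_0<t_1<\dots<t_N<t_{N+1}=t_f$. On $[t_i,t_{i+1})$, a pursuer strategy selects a square-integrable input as a measurable function of $x(t_0),\dots,x(t_i)$. An evader strategy may use the entire past of $x$, provided that it yields a well-defined trajectory and a square-integrable input.

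Each player may also use a private random variable, independent of the other's, and the payoff is $J=\E[\bar J]$. Every random payoff below is bounded on one side by a constant, so its expectation exists. The \textit{worst-case payoff} of a schedule and a pursuer strategy is the supremum of $J$ over the evader's strategies.

\section{Closed-loop Equilibrium} \label{sec:closed}

Put $S=CR_e^{-1}C\T$ and consider the Riccati equation
\begin{align} \label{eq:P}
 &\dot P+A\T P+PA+Q+P(S-BR_p^{-1}B\T)P=0, \nonumber\\
 &P(t_f)=Q_f .
\end{align}

\begin{assumption} \label{asm}
Equation \eqref{eq:P} has a solution on $[t_0,t_f]$.
\end{assumption}

This assumption is in force throughout. It is implied by the hypothesis $S-BR_p^{-1}B\T\prec0$ of \cite{maity}, under which \eqref{eq:P} is the Riccati equation of an ordinary regulator with nonnegative weights and is solvable on every finite horizon \cite{kalman}.

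Define the continuous matrix functions
\begin{align*}
 A_1=A+SP,\quad K=R_p^{-1}B\T P,\quad W=K\T R_pK\succeq0,
\end{align*}
and write the evader's input as $u_e=R_e^{-1}C\T Px+w$. We call $w$ the \textit{deviation}. Then \eqref{eq:dyn} reads
\begin{align} \label{eq:dynw}
 \dot x=A_1x+Bu_p+Cw .
\end{align}
By \eqref{eq:dyn} and \eqref{eq:P},
\begin{align*}
 \tfrac{\mathrm d}{\mathrm dt}(x\T Px)={}&\|u_p+Kx\|_{R_p}^2-\|w\|_{R_e}^2\\
 &-\|x\|_Q^2-\|u_p\|_{R_p}^2+\|u_e\|_{R_e}^2 .
\end{align*}
Integrating, with $J^*=x_0\T P(t_0)x_0$, we get
\begin{align} \label{eq:squares}
 \bar J=J^*+\int_{t_0}^{t_f}\big(\|u_p+Kx\|_{R_p}^2-\|w\|_{R_e}^2\big)\dd t .
\end{align}
Under continuous observation, $u_p=-Kx$ and $w=0$ therefore form an equilibrium with payoff $J^*$.

\begin{example} \label{ex}
We take the planar game of \cite[Example~1]{maity}, with the relative position of the players as the state. Thus $[t_0,t_f]=[0,1]$, $A=Q=0$, $B=-C=Q_f=I$, $R_p=\frac14I$ and $R_e=\frac12I$. Here $S-BR_p^{-1}B\T=-2I$ and $P(t)=(3-2t)^{-1}I$. \hfill$\triangle$
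\end{example}

\section{Game under Intermittent Communication} \label{sec:game}

\subsection{Schedules that Preserve the Payoff}

Given a schedule, the pursuer can run the predictor
\begin{align} \label{eq:pred}
 \dot{\hat x}=(A_1-BK)\hat x,\quad \hat x(t_i)=x(t_i),\quad u_p=-K\hat x .
\end{align}
By \eqref{eq:dynw}, the error $e=x-\hat x$ restarts from zero at each of $t_0,\dots,t_N$, and in between it satisfies
\begin{align} \label{eq:e}
 \dot e=A_1e+Cw .
\end{align}
For $t_0\le a<b\le t_f$ and $w\in L^2(a,b)$, let $e$ solve \eqref{eq:e} with $e(a)=0$, and set
\begin{align*}
 q_{a,b}(w)=\int_a^b\big(\|e\|_W^2-\|w\|_{R_e}^2\big)\dd t .
\end{align*}
Under \eqref{eq:pred} we have $u_p+Kx=Ke$, so \eqref{eq:squares} becomes
\begin{align} \label{eq:sum}
 \bar J=J^*+\sum_{i=0}^N q_{t_i,t_{i+1}}(w).
\end{align}
On a gap $[a,b)$ the evader thus faces the problem
\begin{align*}
 \textbf{OP}(a,b):\qquad \sup_w\ \E[q_{a,b}(w)],
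\end{align*}
where $w$ may be random. The associated Riccati equation is
\begin{align} \label{eq:M}
 &\dot M+A_1\T M+MA_1-W-MSM=0, \nonumber\\
 &M(b)=0 .
\end{align}
Its solution is symmetric. If it exists on all of $[t_0,b]$, we put $\tau(b)=-\infty$. Otherwise there is an \textit{escape time} $\tau(b)\in[t_0,b)$ such that $M$ exists on $(\tau(b),b]$ and is unbounded there.

\begin{theorem} \label{thm:one}
Let Assumption~\ref{asm} hold and $t_0\le a<b\le t_f$.

(i) If $\tau(b)\le a$, then $\textbf{OP}(a,b)$ has value zero and $w=0$ is optimal. If $\tau(b)<a$, it is the only optimal input.

(ii) If $\tau(b)>a$, then $\textbf{OP}(a,b)$ is unbounded above, even over deterministic inputs. \hfill$\triangle$
\end{theorem}

\begin{proof}
Write $\tau=\tau(b)$, $G=-M$ and $L=R_e^{-1}C\T G$, so that
\begin{align} \label{eq:G}
 -\dot G=A_1\T G+GA_1+W+GSG,\qquad G(b)=0 .
\end{align}
Along any solution of \eqref{eq:e}, the derivative of $e\T Ge$ equals $\|w\|_{R_e}^2-\|e\|_W^2-\|w-Le\|_{R_e}^2$. Hence, for $s\in[a,b]$ with $s>\tau$,
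\begin{align} \label{eq:id}
 &\int_s^b\big(\|e\|_W^2-\|w\|_{R_e}^2\big)\dd t \nonumber\\
 &\qquad=e(s)\T G(s)e(s)-\int_s^b\|w-Le\|_{R_e}^2\dd t .
\end{align}

(i) If $\tau<a$, then \eqref{eq:id} with $s=a$ gives $q_{a,b}(w)\le0$. Equality forces $w=Le$, hence $e=0$ and $w=0$. If $\tau=a$, then \eqref{eq:id} gives $q_{a,b}(w)\le0$ whenever $w$ vanishes on $[a,s]$ for some $s>a$. Such inputs are dense in $L^2(a,b)$ and $q_{a,b}$ is continuous, so again $q_{a,b}\le0=q_{a,b}(0)$. For random $w$, apply this to each realization.

(ii) Taking $w=0$ and an arbitrary $e(s)$ in \eqref{eq:id} shows that $G(s)\succeq0$. With $g=\tr G$ we therefore have $G^2\preceq gG$ and $\tr(A_1G)\le\|A_1\|g$. Let $c_1,\dots,c_{n_e}$ be the columns of $CR_e^{-1/2}$, so that $\tr(GSG)=\sum_jc_j\T G^2c_j$. The trace of \eqref{eq:G} gives
\begin{align} \label{eq:trace}
 -\dot g\le\Big(2\|A_1\|+\sum_j c_j\T Gc_j\Big)g+\tr W .
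\end{align}
If every $c_j\T Gc_j$ were bounded on $(\tau,b]$, Gronwall's inequality would bound $g$, and hence $G$, contrary to the definition of $\tau$. So some column $c$ satisfies
\begin{align} \label{eq:blow}
 \sup_{\tau<s<b}c\T G(s)c=\infty .
\end{align}

Let $h=\tau-a>0$, and fix $v\in L^2(0,h)$ that steers $\dot z=Az+Cv$ from $z(0)=0$ to $z(h)=c$. Such a $v$ exists because the reachable states form a subspace, and any $\eta$ orthogonal to it satisfies $\eta\T\exp(Ar)C=0$ for $0\le r\le h$, which at $r=0$ gives $\eta\T c=0$.

For $s\in(\tau,b)$, write $r=t-s+h$ and define
\begin{align*}
 w_s(t)=\begin{cases}
 0, & a\le t<s-h,\\
 v(r)-R_e^{-1}C\T P(t)z(r), & s-h\le t<s,\\
 L(t)e(t), & s\le t\le b .
 \end{cases}
\end{align*}
Since $A_1=A+SP$, the error on the middle interval is $e(t)=z(r)$, so $e(s)=c$. Since $v$ and $z$ are fixed and $P$ is bounded, $\int_a^s\|w_s\|_{R_e}^2\dd t\le\kappa$ for a constant $\kappa$ independent of $s$. Now $W\succeq0$ and \eqref{eq:id} give
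\begin{align*}
 q_{a,b}(w_s)\ge c\T G(s)c-\kappa ,
\end{align*}
which is unbounded by \eqref{eq:blow}.
\end{proof}

\begin{remark} \label{rem:end}
Theorem~\ref{thm:one} agrees with \cite[Theorem~1]{maity} except when $\tau(b)=a$, where that statement asserts an unbounded value. Section~\ref{sec:example} gives a direct counterexample to that assertion. The correction is needed for \cite[Theorem~2]{maity}, which places the communications exactly at escape times.
\end{remark}

Abandoning the predictor does not help the pursuer. This is asserted in the proof of \cite[Lemma~1]{maity}, and a random sign proves it.

\begin{corollary} \label{cor}
Let $t_0\le a<\tau(b)$, and suppose that the schedule has no communication in $(a,b)$. Then every pursuer strategy has infinite worst-case payoff.
\end{corollary}

\begin{proof}
Extend a deterministic $w\in L^2(a,b)$ by zero, and let the evader use the deviation $\sigma w$, where $\sigma=\pm1$ with equal probability. Fix the pursuer's private random variable. All measurements before time $b$ are taken no later than $a$, so $u_p$ does not depend on $\sigma$ on $[t_0,b)$. By \eqref{eq:dynw}, on $[a,b)$ we have $u_p+Kx=y+\sigma Ke$, where $y$ does not depend on $\sigma$ and $e$ is the trajectory that defines $q_{a,b}(w)$. The mean of $\|y+\sigma Ke\|_{R_p}^2$ over $\sigma$ is $\|y\|_{R_p}^2+\|e\|_W^2$. Dropping nonnegative terms from \eqref{eq:squares} gives $J\ge J^*+q_{a,b}(w)$, and Theorem~\ref{thm:one}(ii) applies.
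\end{proof}

\begin{lemma} \label{lem}
If $\tau(t_{i+1})\le t_i$ for $i=0,\dots,N$, then the predictor \eqref{eq:pred} and the deviation $w=0$ form a Nash equilibrium with payoff $J^*$.
\end{lemma}

\begin{proof}
Against \eqref{eq:pred}, every evader strategy gives $\bar J\le J^*$ by \eqref{eq:sum} and Theorem~\ref{thm:one}(i). Against $w=0$, every pursuer strategy gives $\bar J\ge J^*$ by \eqref{eq:squares}.
\end{proof}

A schedule that fails the condition of Lemma~\ref{lem} falls under Corollary~\ref{cor}. The smallest worst-case payoff of any schedule is therefore either $J^*$ or $+\infty$.

\subsection{Optimal Communication Instants} \label{sec:optimal}

Subtracting \eqref{eq:P} from \eqref{eq:M}, and using $A_1=A+SP$, shows that $M$ solves \eqref{eq:M} exactly when $\Pi=M-P$ solves
\begin{align} \label{eq:Pi}
 &\dot\Pi+A\T\Pi+\Pi A-Q-\Pi S\Pi=0, \nonumber\\
 &\Pi(b)=-P(b).
\end{align}
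As $P$ is bounded, $\tau(b)$ is also the escape time of $\Pi$ in $[t_0,b)$, with $\tau(b)=-\infty$ if there is none.

\begin{theorem} \label{thm:two}
Let Assumption~\ref{asm} hold. Put $b_0=t_f$, and $b_{k+1}=\tau(b_k)$ as long as $b_k>t_0$. Then $b_{N+1}\le t_0<b_N$ for some finite $N\ge0$. The schedule $t_i=b_{N+1-i}$, that is,
\begin{align*}
 t_{N+1}=t_f,\qquad t_i=\tau(t_{i+1})\quad(i=N,\dots,1),
\end{align*}
has equilibrium payoff $J^*$. Every schedule under which some pursuer strategy has finite worst-case payoff contains a communication in each of $[t_1,t_2),\dots,[t_N,t_{N+1})$. In particular, it has at least $N$ communications. \hfill$\triangle$
\end{theorem}

\begin{proof}
Equation \eqref{eq:Pi} is autonomous and locally Lipschitz, and its terminal values $-P(b)$ lie in a compact set. The local existence theorem gives one $\delta>0$ with $\tau(b)\le b-\delta$ for all $b$, so the recursion stops. The resulting schedule satisfies the condition of Lemma~\ref{lem}.

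Suppose that another schedule misses $[t_i,t_{i+1})$ for some $1\le i\le N$. Let $a$ be its last instant before $t_i$, possibly $t_0$. It has no communication in $(a,t_{i+1})$, and $a<t_i=\tau(t_{i+1})$. By Corollary~\ref{cor}, every pursuer strategy then has infinite worst-case payoff. The $N$ intervals are disjoint, which gives the count.
\end{proof}

\subsection{Example~\ref{ex} Revisited} \label{sec:example}

In Example~\ref{ex}, equation \eqref{eq:Pi} reads $\dot\Pi=2\Pi^2$, and
\begin{align*}
 \Pi(t)=-(3-4b+2t)^{-1}I .
\end{align*}
Thus $\tau(b)=2b-\frac32$ for $b\ge\frac34$, and $\tau(b)=-\infty$ otherwise. Theorem~\ref{thm:two} gives $N=1$ and $t_1=\frac12$, as found in \cite{maity}. By Lemma~\ref{lem} and Corollary~\ref{cor}, a single communication at $t_1$ preserves $J^*$ exactly when $\frac12\le t_1\le\frac34$.

The gap $[\frac12,1)$ is the boundary case of Remark~\ref{rem:end}, and it can be checked without Theorem~\ref{thm:one}. Apply \eqref{eq:squares} to the game on $[\frac12,1]$ with zero initial state and $u_p=0$. Then $x=e$ and $\dot x=-u_e$, so
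\begin{align*}
 q_{1/2,1}(w)=\Big\|\int_{1/2}^1u_e\dd t\Big\|^2-\frac12\int_{1/2}^1\|u_e\|^2\dd t\le0
\end{align*}
by the Cauchy--Schwarz inequality. The value is zero although $M$ escapes at $\frac12$. Equality holds for every constant $u_e$, so the uniqueness in Theorem~\ref{thm:one}(i) does not extend to $\tau(b)=a$.

\section{Conclusion and Discussions} \label{sec:conclusion}

Under Assumption~\ref{asm}, we proved the escape-time criterion of \cite{maity}, with its boundary case corrected, and the minimality of the escape-time schedule. The minimality holds over all deterministic schedules and all pursuer strategies, including randomized ones. Beyond completion of squares and basic facts about differential equations, the proof needs only the trace inequality \eqref{eq:trace} and the reachability of the evader's own input directions.

Two restrictions enter the argument. Constant $A$ and $C$ make each input direction reachable and let a single steering input be shifted in time. A deterministic schedule lets the evader confine its deviation to an interval that surely contains no report. Time-varying dynamics and random communication instants are not covered here. The latter are closely related to the evader's dilemma discussed in \cite{maity}.

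\end{document}
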